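# Sensorless Vibration Suppression in Multi-Mass Systems with Bounded, Arbitrarily Fast Parameter Variations: Order-Optimal Control Without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns a chain of $N$ masses joined by undamped elastic shafts and driven by an ideal torque source. Only the motor speed is measured. All inertias and compliances are unknown measurable functions of time with values in a known compact positive interval, and their rate of change is unrestricted. Three results are proved. (*i*) One linear periodic controller regulates the load speed and reconstructs the physical states at any prescribed exponential rate, up to errors proportional to the noise level $\nu$ and the Lipschitz constant $D$ of the load torque. It estimates no parameter and needs no excitation condition. (*ii*) Its transient peaks and noise gains grow with the rate no faster, up to constants, than they must for a known time-invariant drive. For small $\nu/D$, the best worst-case load speed error is of order $D^{1-1/N}\nu^{1/N}$ in both situations. (*iii*) A tree-shaped drive train can be stabilized for every range of parameter variation if and only if its motors form a zero forcing set.

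## I. Introduction

A motor that drives its load through a long shaft, a belt or a flexible coupling excites torsional vibration. A PI speed loop alone cannot assign the damping of this vibration [1]. Feedback from the shaft torque and the load speed can [2], but these variables are rarely measured, and the required gains depend on uncertain mechanical parameters.

The usual remedy is to estimate states and parameters together, for instance with an extended Kalman filter [3]. Glushchenko and Lastochkin [4] gave a scheme of this kind with a Lyapunov analysis. Their theorems concern two masses, constant parameters, a known load generator, exact measurements and a finitely exciting regressor. Parameter changes are treated outside the theorems, by detecting a loss of performance, resetting filters and injecting a dither. The recent design [5] adapts to an uncertain nonlinear stiffness, but it measures the load side.

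The general theory of time-varying plants does not fill this gap. If the motor speed is held fixed, the load oscillates on the shaft, and parametric resonance can make that oscillation grow. The zero dynamics may therefore be unstable, which excludes the output-feedback designs of Miller [6] and of Chen and Astolfi [7]. Rudko [8] and Simard, Nielsen and Miller [9] allow unstable zero dynamics. They estimate the parameters in each period and impose regularity on their variation. Wei [10] allows arbitrary bounded variation, but uses the full state.

Three questions thus remain.

- **Q1.** Can vibration be suppressed from the motor side when the parameters change too quickly to be estimated?
- **Q2.** What does such variation cost in torque, noise amplification and accuracy?
- **Q3.** For which drive trains is suppression possible?

For the undamped model of [4], extended to any number of masses and to measurable parameters with known positive bounds, the answers are the following.

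- **C1.** A linear periodic controller achieves any decay rate and recovers the speeds, shaft torques and load torque (Theorem 1). With exact measurements and a constant load, a linear time-varying version needs no knowledge of the bounds and settles in a prescribed time (Corollary 2).
- **C2.** The variation costs only constant factors in peaking, noise gain and asymptotic accuracy. The matching lower bounds hold for every deterministic causal controller of a known constant drive. A linear time-invariant controller has an error floor even without noise, once one stiffness has two possible values (Theorem 2).
- **C3.** For a tree-shaped drive train, either one controller handles all variations in any given range, or some constant parameters leave an undamped mode that no motor can influence. A graph condition decides between the two (Theorem 3).

The controller works like a null-balance instrument. A mass stops accelerating exactly when the torques on its two sides agree, whatever its inertia. A shaft torque stops changing exactly when the speeds at its two ends agree, whatever its stiffness. To balance the chain it is enough to read each imbalance up to an unknown positive factor. In a balanced chain, every speed equals the motor speed and every torque equals the motor torque.

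Several ingredients have precedents. Alternating measurement and control within a period comes from [6]. Reading an unmeasured variable from the action that cancels it is the idea of equivalent-control observers [11]. The lower bounds adapt familiar arguments on peaking [12] and noisy differentiation [13]. Zero forcing [14] is known to guarantee controllability of each constant network with a given graph [15], [16]. To my knowledge, the construction below, its optimal exponents, and its use of zero forcing to obtain a single controller for all time-varying weights are new.

Section II formulates the problem, Section III states the results, and Section IV gives examples. The main proofs are in the appendices.

**Notation and Definitions.** The maximum norm is written $|\cdot|$. Positive constants $C,c$ may change from line to line. They depend only on $N$ and on the parameter bound $R$ introduced below.

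**Definition 1.** *A routine is a finite predetermined list of the following operations: hold the motor torque for a given time; sample the measured speed; form a fixed linear combination of stored numbers and the reference; add a stored number to the motor torque. A linear periodic controller repeats one routine of positive duration.*

**Definition 2** [14]. *Color a set $S$ of vertices of a graph black and the rest white. Whenever a black vertex has exactly one white neighbor, color that neighbor black. The set $S$ is zero forcing if all vertices eventually become black.*

## II. Problem statement

Let $N\ge2$ and $n=2N-1$. The drive is described by

$$
\theta_i(t)\dot x_i=x_{i-1}-x_{i+1}\quad(1\le i\le n),\qquad x_0=u,\quad x_{n+1}=\delta,\quad y=x_1+\eta. \tag{1}
$$

The odd components of $x=(x_1,\dots,x_n)$ are speeds, and the even ones are shaft torques. Accordingly, $\theta_i$ is an inertia for odd $i$ and a compliance for even $i$. The motor torque is $u$, the load torque is $\delta$, the load speed is $x_n$, and $\eta$ is measurement noise. For $N=2$, constant $\theta$ and $\eta=0$, this is the model of [4] with its variables reordered.

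**Assumption 1.** *Each $\theta_i$ is measurable and takes values in $[1/R,R]$, where $R\ge1$ is known.*

**Assumption 2.** *The load torque is Lipschitz with constant $D$, and $|\eta(t)|\le\nu$ for all $t$.*

As in the experiment of [4], speeds and shaft torques stay continuous when a parameter jumps. Assumption 1 also covers every trajectory of a drive with nonlinear or hysteretic shafts whose tangent stiffness stays in $[1/R,R]$. One defines $1/\theta_i(t)$ to be that stiffness along the trajectory.

For a constant speed reference $r$, put

$$
\tilde x_i=x_i-r\ \ (i\text{ odd}),\qquad \tilde x_i=x_i-\delta\ \ (i\text{ even}),\qquad \tilde x=(\tilde x_0,\dots,\tilde x_n). \tag{2}
$$

The initial torque $u(0)$ is arbitrary and enters $\tilde x(0)$.

**Goal.** Using only $y$ and $r$, make $\tilde x$ decay at a prescribed rate and reconstruct $x_1,\dots,x_n,\delta$, uniformly under Assumption 1 and with the least possible sensitivity to noise and load changes.

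## III. Main result

Set $a_i=1/\theta_i$ and introduce the imbalances $w_i=x_{i-1}-x_{i+1}$, $1\le i\le n$. Adopt the conventions $a_0=w_0=0$, $a_{n+1}=1$ and $w_{n+1}=\dot\delta$. While $u$ is held,

$$
\dot w_i=a_{i-1}w_{i-1}-a_{i+1}w_{i+1},\qquad \dot x_i=a_iw_i\qquad(1\le i\le n). \tag{3}
$$

A jump of $u$ is added to $w_1$ and leaves the other imbalances unchanged. With $e=x_n-r$,

$$
\tilde x_i=\begin{cases}w_{i+1}+w_{i+3}+\dots+w_{n-1}+e,& i\text{ odd},\\ w_{i+1}+w_{i+3}+\dots+w_n,& i\text{ even}.\end{cases} \tag{4}
$$

### A. Balancing of the Chain

Changing $w_j$ in a short time $h$ requires large values of $w_1,\dots,w_{j-1}$. Reading $w_j$ from the motor requires small values of them. Two norms are therefore used:

$$
P_{j,h}=\max_{1\le i\le j}h^{j-i}|w_i|,\qquad Q_{j,h}=\max_{1\le i\le j}h^{i-j}|w_i|,\qquad 0<h\le1. \tag{5}
$$

For any two scales, $P_{j,h'}\le Q_{j,h}$. If $h'\le h$, then

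$$
P_{j,h'}\le P_{j,h}\le(h/h')^{j-1}P_{j,h'},\qquad Q_{j,h}\le Q_{j,h'}. \tag{6}
$$

For $1\le j\le n$, define

$$
\mu_j=j!\,(j-1)!\,R^{1-2j},\qquad \gamma_j=1-\tfrac12R^{2-4j}. \tag{7}
$$

Two families of routines are built recursively, using small constants $\varepsilon_j$. The routine $\mathcal B_0$ is empty.

**The cycle $\mathcal C_j(h)$** consists of four operations.

1. Run $\mathcal B_{j-1}(\varepsilon_jh)$.
2. Hold $u$ for time $h$ and record the increment $\Delta y$ over this interval.
3. Add $(-1)^j\mu_jh^{1-2j}\Delta y$ to $u$ and hold for time $h$.
4. Run $\mathcal B_{j-1}(\varepsilon_jh)$.

**The balancing routine $\mathcal B_j(h)$** runs $\mathcal C_j(h_1),\dots,\mathcal C_j(h_m)$. Here $m$ is the least positive integer with $\gamma_j^m\le h^2$, and

$$
h_k=h/\ell_k^2,\qquad \ell_k=\min\{k,\,m+1-k\}. \tag{8}
$$

The first cycles are slow, which limits the torque while the error is large. The last cycles are slow, which limits the noise left in the result. The fast middle cycles keep the total duration of order $h$.

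**Lemma 1.** *Let Assumptions 1 and 2 hold. There are $\varepsilon_1,\dots,\varepsilon_n,\bar h\in(0,1]$, depending only on $N,R$, with the following property. Consider a run of $\mathcal C_j(h)$ or $\mathcal B_j(h)$ with $h\le\bar h$, from any state at any time. Let $A$ be the initial value of $P_{j,h}$, let $d$ be the essential supremum of $|w_{j+1}|$ over the run, and put $F=hd+h^{-j}\nu$. Then the run lasts at most $Ch$, and*

$$
\mathcal C_j(h):\qquad P_{j,h}\le C(A+F)\ \text{ throughout},\qquad Q_{j,h}\le\gamma_jA+CF\ \text{ at the end}; \tag{9}
$$

$$
\mathcal B_j(h):\qquad P_{j,h}\le C(A+F/h)\ \text{ throughout},\qquad Q_{j,h}\le h^2A+CF\ \text{ at the end}. \tag{10}
$$

*Appendix A contains the proof.*

### B. Speed Regulation and States Observation

Fix a small $\varepsilon>0$, and let $M$ be the least positive integer with $\gamma_n^M\le\varepsilon$. The controller repeats the following routine $\mathcal S(h)$.

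1. Run $\mathcal C_n(\varepsilon h)$ $M$ times.
2. Add $-n!\,R^{-n}h^{-n}(y-r)$ to $u$ and hold for time $h$.
3. Run $\mathcal C_n(\varepsilon h)$ $M$ times.

Let $T$ be its duration. At the instants $kT$, $k\ge1$, the estimates are

$$
\hat x_i=y\ \ (i\text{ odd}),\qquad \hat x_i=u\ \ (i\text{ even}),\qquad 1\le i\le n+1.
$$

The load torque estimate $\hat\delta=\hat x_{n+1}$ is held between these instants.

**Theorem 1.** *There are $\varepsilon,c_0,\lambda_0>0$, depending only on $N,R$, such that the following holds for every $\lambda\ge\lambda_0$. Let the controller repeat $\mathcal S(c_0/\lambda)$, and put*

$$
\Phi(t)=e^{-\lambda t}|\tilde x(0)|+\lambda^{-2}D+\lambda^{n-1}\nu.
$$

*Then, under Assumptions 1 and 2, for every initial state and every constant reference,*

$$
|\tilde x_i(t)|\le C\lambda^{n-i}\,\Phi(t)\qquad(t\ge0,\ \ 0\le i\le n), \tag{11}
$$

$$
|\hat x_i(kT)-x_i(kT)|\le C\lambda^{i-n}\,\Phi(kT)\qquad(k\ge1,\ \ 1\le i\le n+1). \tag{12}
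$$

*The period satisfies $c/\lambda\le T\le C/\lambda$ and contains at most $C(\log\lambda)^{n-1}$ samples.*

**Corollary 1.** *Under Assumptions 1 and 2, let $D,\nu>0$ and suppose that $\lambda=(D/\nu)^{1/(2N)}\ge\lambda_0$. The controller with this $\lambda$ gives*

$$
\limsup_{t\to\infty}|x_n-r|\le CD^{1-\frac1N}\nu^{\frac1N},\qquad \limsup_{t\to\infty}|\hat\delta-\delta|\le CD^{1-\frac1{2N}}\nu^{\frac1{2N}}. \tag{13}
$$

Indeed, this choice makes the last two terms of $\Phi$ equal, and $\delta$ changes by at most $CD/\lambda$ in one period.

**Corollary 2.** *Let $\eta=0$ and let $\delta$ be an unknown constant. For each $N$ and $T_f>0$ there is a linear time-varying controller, independent of $R$, with the following property. For every $R$ and all measurable parameters in $[1/R,R]$, the error $\tilde x$ is bounded, tends to zero as $t\uparrow T_f$, and vanishes afterwards. The sampling instants accumulate at $T_f$.*

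*Theorem 1 and Corollary 2 are proved in Appendix B.*

**Remark 1.** The constants in Theorem 1 do not depend on $\lambda$ or on how fast the parameters vary. They do grow rapidly with $N$ and $R$, and (7) is not offered as a practical tuning. No robustness to noise is claimed in Corollary 2.

### C. Limits of Performance

In the next theorem the parameters are constant and belong to $[1/R,R]$. In parts 1 and 2, a controller is any deterministic causal rule producing $u$ and $\hat\delta$ from $y$, for which the closed loop has a unique solution with locally bounded $u$. It may be nonlinear and may use the true parameters.

**Theorem 2.** *There are $c,C,T_0>0$, depending only on $N,R$, such that:*

1) *If $0<\nu\le cD$, then for every controller some initial state, load and noise satisfying Assumption 2 give*
$$\limsup_{t\to\infty}|x_n-r|\ge cD^{1-\frac1N}\nu^{\frac1N}.$$
*Some such data also give*
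$$\limsup_{t\to\infty}|\hat\delta-\delta|\ge cD^{1-\frac1{2N}}\nu^{\frac1{2N}}.$$

2) *Let $r=\delta=0$, $b>0$ and $0<T_s\le T_0$. Suppose a controller achieves $|x_n(T_s)|\le b/2$ from $x(0)=(0,\dots,0,b)$ without noise. Then in that run*
$$\sup_{[0,T_s]}|x_i|\ge cT_s^{\,i-n}b\qquad(0\le i\le n).$$
*Moreover, some noise bounded by $\nu=CT_s^{\,n-1}b$ gives, from $x(0)=0$,*
$$\sup_{[0,T_s]}|x_i|\ge cT_s^{\,i+1-2n}\nu\qquad(0\le i\le n).$$

3) *Let two drives differ only in $\theta_{n-1}$, by an amount $\Delta>0$. Suppose one finite-dimensional linear time-invariant controller internally stabilizes both. For $r=\eta=0$ and $\delta=D\cos t$, at least one of them has*
$$\limsup_{t\to\infty}|x_n|\ge D\min\{1/(2R),\,\Delta/8\}.$$

*Appendix C contains the proof.*

Part 1 shows that both orders in (13) are optimal. Part 2, with $T_s$ proportional to $1/\lambda$, shows that the powers of $\lambda$ multiplying $|\tilde x(0)|$ and $\nu$ in (11) are optimal for every $i$. By part 3, when $R>1$ no family of finite-dimensional linear time-invariant stabilizing controllers attains (13) as $\nu\to0$.

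### D. Branched Drive Trains

Let the masses be the vertices of a finite connected graph with vertex set $V$, and let the shafts be its edges. Motors are placed at a nonempty set $S\subset V$. The model is

$$
\theta_v(t)\dot\omega_v=\sum_{l\sim v}\tau_{vl}+u_v-\delta_v=:p_v,\qquad \theta_{vl}(t)\dot\tau_{vl}=\omega_l-\omega_v. \tag{14}
$$

Here $\tau_{vl}=-\tau_{lv}$, $\theta_{vl}=\theta_{lv}$, and $u_v=0$ outside $S$. One central controller measures $y_v=\omega_v+\eta_v$ for $v\in S$. Assumptions 1 and 2 apply to every parameter, load and noise.

Put $q_v=\omega_v-r$ and $\zeta=(q,p)$. Thus $\zeta=0$ means that every mass turns at the reference speed with zero net torque.

**Theorem 3.**

1) *If $S$ is zero forcing, then for every $R\ge1$ and $\lambda>0$ there are a linear periodic controller and a constant $K$ such that, under Assumptions 1 and 2,*
$$|\zeta(t)|\le K\big(e^{-\lambda t}|\zeta(0)|+D+\nu\big)\qquad(t\ge0). \tag{15}$$

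2) *If the graph is a tree and $S$ is not zero forcing, then there are constant positive parameters and a nonzero linear functional $\chi$ of $q$ such that $\ddot\chi=-\chi$ for all inputs and all constant loads.*

*Hence, for a tree, (15) is achievable for every $R$ and $\lambda$ if and only if $S$ is zero forcing.*

*Appendix D contains the proof.*

The zero forcing number of a tree equals the least number of vertex-disjoint paths that cover it [14]. This is therefore the least number of motors that suffices for all parameter ranges.

## IV. Analytical examples

**Two masses.** For $N=2$ there are three balancing levels. The first matches the motor torque to the shaft torque. The second matches the motor speed to the load speed. The third matches the shaft torque to the load torque. Theorem 1 gives the following gains, up to constants.

| Error | From the initial state | From $\nu$ | From $D$ |
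|---|---|---|---|
| Load speed | $1$ | $\lambda^2$ | $\lambda^{-2}$ |
| Shaft torque | $\lambda$ | $\lambda^3$ | $\lambda^{-1}$ |
| Motor speed | $\lambda^2$ | $\lambda^4$ | $1$ |
| Motor torque | $\lambda^3$ | $\lambda^5$ | $\lambda$ |

For small $\nu/D$, the optimal load speed error is of order $\sqrt{D\nu}$. The optimal error in estimating the load torque is of order $D^{3/4}\nu^{1/4}$.

**Physical coordinates are essential.** The distinction between physical and virtual states, stressed in [4], decides here whether a controller exists. The parameters $\theta=(1,1,1)$ and $\theta=(1/5,\,5,\,1/20)$ give the transfer functions

$$
\frac{s^2+1}{s(s^2+2)},\qquad \frac{5(s^2+4)}{s(s^2+5)}.
$$

Theorem 1 covers arbitrary switching between the two physical models. Now switch instead between their observer canonical realizations, with state $\xi$. The average of these realizations is the observer canonical realization of

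$$
\frac{3(s^2+7/2)}{s(s^2+7/2)},
$$

which has an uncontrollable undamped mode.

Suppose a controller with predetermined, locally finite sampling times ensured $|\xi(t)|\le K(e^{-\lambda t}|\xi(0)|+\nu)$ for all switching signals. Apply it to the averaged system and record $u$. As equal-duty switching becomes faster, the switched response to this $u$ converges to the averaged response uniformly on any bounded interval. A noise tending to zero therefore makes the measurements identical there. The averaged system would then satisfy the bound with $\nu=0$, which is impossible.

Theorem 1 thus cannot be deduced from properties of the frozen transfer functions alone.

## V. Conclusion

For an undamped elastic chain with parameters in a known positive range, motor-side vibration suppression requires neither identification nor a limit on the rate of parameter change. Arbitrary variation leaves the optimal orders of peaking, noise gain and asymptotic accuracy unchanged. For trees, zero forcing characterizes the motor placements that work for every range. Torque saturation, torque-loop dynamics, internal shaft damping and backlash gaps lie outside the model studied here.

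## Appendix A. Proof of Lemma 1

Proceed by induction on $j$. Constants fixed at lower levels are absorbed into $C$. Write $\varepsilon=\varepsilon_j$. Until $\varepsilon$ is fixed, $C$ is independent of it, whereas $C_\varepsilon$ may depend on it. Assume that $h\le\varepsilon$ and that $h$ is below the thresholds of the lower levels.

**Step 1: an inner balancing almost preserves $w_j$.** Let $j\ge2$ and $h'=\varepsilon h$. Consider either run of $\mathcal B_{j-1}(h')$ within $\mathcal C_j(h)$. Let $A'$ be the value of $P_{j,h}$ at its start, and let $W$ be the maximum of $|w_j|$ during it.

Initially $P_{j-1,h'}\le A'/h$. By (10) at level $j-1$,

$$
\begin{aligned}
P_{j-1,h'}&\le C\big(A'/h+W+(h')^{-j}\nu\big)&&\text{throughout},\\
Q_{j-1,h'}&\le (h')^2A'/h+C\big(h'W+(h')^{1-j}\nu\big)&&\text{at the end}.
\end{aligned} \tag{A1}
$$

The variable $w_j$ has no jumps, and $|\dot w_j|\le R(|w_{j-1}|+d)$. The run lasts at most $Ch'$, so the total variation of $w_j$ is at most $C\varepsilon(A'+W)+C_\varepsilon F$. If $C\varepsilon\le1/2$, this gives $W\le3A'+C_\varepsilon F$. Substitution into (A1), together with (6), yields

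$$
\begin{aligned}
|w_j-w_j(\text{start})|&\le C\varepsilon A'+C_\varepsilon F&&\text{throughout},\\
P_{j,h}&\le C_\varepsilon(A'+F)&&\text{throughout},\\
h^{-1}Q_{j-1,h}&\le C\varepsilon A'+C_\varepsilon F&&\text{at the end}.
\end{aligned} \tag{A2}
$$

Let $w_j^0$ be the value of $w_j$ at the start of the cycle, so that $|w_j^0|\le A$. Write $\mathcal E$ for any quantity bounded in modulus by $C\varepsilon A+C_\varepsilon F$. After operation 1,

$$
w_j=w_j^0+\mathcal E,\qquad h^{i-j}w_i=\mathcal E\quad(1\le i<j). \tag{A3}
$$

For $j=1$ the inner routines are empty, and (A3) is immediate.

**Step 2: the reading.** During operation 2, rescale time to $s\in[0,1]$. Put $v_i=h^{i-j}w_i$ for $1\le i\le j$, and $v_0=h^{-j}(x_1-x_1|_{s=0})$. By (3),

$$
\begin{aligned}
v_0'&=a_1v_1,\\
v_i'&=-a_{i+1}v_{i+1}+h^2a_{i-1}v_{i-1}\qquad(1\le i<j),\\
v_j'&=h^2a_{j-1}v_{j-1}-ha_{j+1}w_{j+1}.
\end{aligned}
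$$

Gronwall's inequality and (A3) give $|v|\le CA+C_\varepsilon F$. Since $h\le\varepsilon$ and $hd\le F$, every term with an explicit factor $h$ or $h^2$ is $\mathcal E$.

Integrate successively from $i=j$ down to $i=0$. This gives $v_j=w_j^0+\mathcal E$ and

$$
h^{-j}\Delta y=(-1)^{j-1}g\,w_j^0+\mathcal E,\qquad g=\int_{1\ge s_1\ge\dots\ge s_j\ge0}\ \prod_{i=1}^ja_i(s_i)\,ds. \tag{A4}
$$

The two noise samples contribute at most $2h^{-j}\nu\le2F$. Positivity of the coefficients gives $R^{-j}/j!\le g\le R^j/j!$, with no use of continuity.

**Step 3: the correction.** During operation 3, put $z_i=h^{j-i}w_i$. Just before the jump, $z_j=w_j^0+\mathcal E$ and $z_i=h^{2(j-i)}v_i=\mathcal E$ for $i<j$. By (A4), the jump adds

$$
\rho=(-1)^j\mu_jh^{-j}\Delta y=-\mu_jg\,w_j^0+\mathcal E
$$

to $z_1$. In rescaled time,

$$
z_i'=a_{i-1}z_{i-1}-h^2a_{i+1}z_{i+1}\quad(i<j),\qquad z_j'=a_{j-1}z_{j-1}-ha_{j+1}w_{j+1}.
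$$

Again $|z|\le CA+C_\varepsilon F$, and the terms with a factor $h$ or $h^2$ are $\mathcal E$. Integration from $i=1$ up to $i=j$ gives $z_j(1)=w_j^0+g'\rho+\mathcal E$.

Here $g'=1$ if $j=1$. Otherwise $g'$ is an iterated integral of $a_1,\dots,a_{j-1}$. In both cases $R^{1-j}\le(j-1)!\,g'\le R^{j-1}$. After operation 3, therefore,

$$
w_j=(1-\mu_jgg')w_j^0+\mathcal E,\qquad R^{2-4j}\le\mu_jgg'\le1.
$$

If $j\ge2$, apply (A2) to operation 4 with $A'=|z(1)|\le CA+C_\varepsilon F$. For every $j$, at the end of the cycle,

$$
Q_{j,h}\le(1-R^{2-4j})A+C\varepsilon A+C_\varepsilon F.
$$

Fix $\varepsilon$ small enough for Step 1 and for $C\varepsilon\le R^{2-4j}/2$. This proves the final bound in (9). The bound throughout the cycle follows from (A2) and the bounds on $v$ and $z$. The duration is at most $2h+2C\varepsilon h$.

**Step 4: the schedule.** The routine $\mathcal B_j(h)$ lasts at most $Ch\sum_k\ell_k^{-2}\le4Ch$. Also, $m\le C(1+\log(1/h))$.

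Let $A_0=A$, and let $A_k$ be the value of $Q_{j,h_k}$ after cycle $k$. At the start of that cycle $P_{j,h_k}\le A_{k-1}$. Since $h_kd+h_k^{-j}\nu\le\ell_k^{2j}F$, (9) gives

$$
A_k\le\gamma_jA_{k-1}+C\ell_k^{2j}F.
$$

As $h_m=h$ and $\ell_k\le m+1-k$, the final value of $Q_{j,h}$ satisfies

$$
A_m\le\gamma_j^mA+CF\sum_{l\ge0}\gamma_j^l(l+1)^{2j}\le h^2A+CF.
$$

The same recursion gives $A_{k-1}\le\gamma_j^{k-1}A+Cm^{2j}F$. By (6) and (9), during cycle $k$,

$$
P_{j,h}\le\ell_k^{2j-2}P_{j,h_k}\le Ck^{2j-2}\gamma_j^{k-1}A+Cm^{4j-2}F\le C(A+F/h).
$$

This proves (10) and completes the induction. ∎

## Appendix B. Proof of Theorem 1 and Corollary 2

Put

$$
P_*=\max\{|e|,hP_{n,h}\},\qquad Q_*=\max\{|e|,hQ_{n,h}\},\qquad F_*=h^2D+h^{1-n}\nu.
$$

Consider one run of $\mathcal S(h)$ with $h\le\min\{\varepsilon,\bar h\}$ and $\varepsilon\le1$. Let $A$ and $e^0$ be the initial values of $P_*$ and $e$. Now let $\mathcal E$ denote any quantity bounded by $CM\varepsilon A+C_\varepsilon F_*$, with $C$ independent of $\varepsilon$. Note that $M\varepsilon\to0$ as $\varepsilon\to0$.

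**Step 1: operations 1 and 3.** Suppose either operation starts with $P_*=A'$. Put $F'=\varepsilon hD+(\varepsilon h)^{-n}\nu$, so that $hF'\le C_\varepsilon F_*$. Iterating (9) and summing a geometric series gives

$$
P_{n,\varepsilon h}\le C(A'/h+F')\ \text{ throughout},\qquad Q_{n,\varepsilon h}\le\varepsilon A'/h+CF'\ \text{ at the end}.
$$

The operation lasts at most $CM\varepsilon h$, and $\dot e=a_nw_n$. Hence $e$ changes by at most $CM\varepsilon A'+C_\varepsilon F_*$. By (6), $P_*\le C_\varepsilon(A'+F_*)$ throughout, and $hQ_{n,h}\le\varepsilon A'+C_\varepsilon F_*$ at the end.

**Step 2: operation 2.** After operation 1, $e=e^0+\mathcal E$ and $hQ_{n,h}=\mathcal E$. In particular, $w_i=\mathcal E$ for $i<n$. Equation (4) and $\nu\le F_*$ give $y-r=e^0+\mathcal E$.

Put $z_i=h^{n+1-i}w_i$ for $1\le i\le n$. These variables are $\mathcal E$ before the jump, which adds $-n!R^{-n}e^0+\mathcal E$ to $z_1$. In rescaled time,

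$$
z_i'=a_{i-1}z_{i-1}-h^2a_{i+1}z_{i+1}\ \ (i<n),\qquad z_n'=a_{n-1}z_{n-1}-h^2\dot\delta,\qquad e'=a_nz_n.
$$

Gronwall's inequality gives $P_*\le CA+C_\varepsilon F_*$ when $M\varepsilon\le1$. Successive integration then gives

$$
e=(1-n!R^{-n}g)e^0+\mathcal E,\qquad R^{-n}/n!\le g\le R^n/n!,
$$

at the end of the hold.

Apply Step 1 to operation 3, and fix $\varepsilon$ so that $M\varepsilon$ is sufficiently small. With $\gamma=1-R^{-2n}/2$, the whole routine satisfies

$$
P_*\le C(A+F_*)\ \text{ throughout},\qquad Q_*\le\gamma A+CF_*\ \text{ at the end}. \tag{B1}
$$

**Step 3: iteration.** The period satisfies $h\le T\le C_1h$, where $C_1$ depends only on $N,R$. Take $c_0=\log(1/\gamma)/C_1$ and $h=c_0/\lambda$. Choose $\lambda_0\ge2$ so that $h$ meets the restrictions above.

Since $P_*\le Q_*$ and $P_*(0)\le2|\tilde x(0)|$, iteration of (B1) gives

$$
P_*(t)\le C\Phi(t),\qquad Q_*(kT)\le C\Phi(kT)\quad(k\ge1).
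$$

The inequality $|w_l|\le h^{l-n-1}P_*$ and (4) prove (11).

For odd $i$, $y-x_i=\eta+w_2+w_4+\dots+w_{i-1}$. For even $i$, $u-x_i=w_1+w_3+\dots+w_{i-1}$. The inequalities $|w_l|\le h^{n-l-1}Q_*$ and $\nu\le h^{n-i}F_*$ therefore prove (12).

A cycle $\mathcal C_n$ contains $n-1$ nested balancing levels. Each level has $O(\log(1/h))$ cycles per call, because (8) reduces the scale only by a power of a logarithm. This gives the sample count. ∎

**Step 4: Corollary 2.** For each integer range $\varrho\ge1$, let $C(\varrho)$ and $\lambda_0(\varrho)$ be the constants of Theorem 1. Let $\varrho_k$ be the largest integer $\varrho\le k$ with $C(\varrho)\le k$ and $\lambda_0(\varrho)\le k^3$. It exists for all large $k$ and tends to infinity.

Put $t_k=T_f(1-1/k)$. On $[t_k,t_{k+1})$, start the controller for range $\varrho_k$ and rate $k^3$ from the current value of $u$. If $\varrho_k$ does not exist, hold $u$.

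For all large $k$ one has $\varrho_k\ge R$. On the corresponding interval, (11) gives

$$
|\tilde x(t)|\le k^{3n+1}e^{-k^3(t-t_k)}|\tilde x(t_k)|.
$$

Since $k^3(t_{k+1}-t_k)\ge T_fk/2$, eventually $|\tilde x(t_{k+1})|\le|\tilde x(t_k)|/2$. The finitely many earlier intervals contribute a finite factor. The supremum of $|\tilde x|$ on the $k$th interval is thus $O(k^{3n+1}2^{-k})$.

In particular, $u\to\delta$ as $t\uparrow T_f$. Holding this limiting torque keeps $\tilde x=0$. ∎

## Appendix C. Proof of Theorem 2

Write $\jmath=\sqrt{-1}$. For constant parameters, $x_i=\operatorname{Re}(X_ie^{\jmath\omega t})$ solves (1) if

$$
X_{i+1}=X_{i-1}-\jmath\omega\theta_iX_i\qquad(1\le i\le n). \tag{C1}
$$

**Step 1: accuracy.** Take $X_0=0$ and $X_1=\nu$. Then $X_i/\nu$ is a polynomial in $\omega$ of degree $i-1$, whose leading coefficient has modulus $\theta_1\cdots\theta_{i-1}$. For $\omega$ above a threshold depending only on $N,R$,

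$$
c\,\omega^{i-1}\nu\le|X_i|\le C\omega^{i-1}\nu\qquad(1\le i\le n+1).
$$

Let $x^\circ,\delta^\circ$ be the corresponding real solution, and choose $\omega=(D/(C\nu))^{1/(2N)}$. This exceeds the threshold when $\nu/D$ is small, and it ensures $|\dot\delta^\circ|\le D$.

Consider the two experiments with initial state $\pm x^\circ(0)$, load $\pm\delta^\circ$ and noise $\mp x_1^\circ$. By linearity of the plant and uniqueness of the closed-loop solution, both have the same $y,u,\hat\delta$ as the experiment with zero initial state, load and noise.

Their load speeds differ by $2x_n^\circ$, and their loads differ by $2\delta^\circ$. So one experiment has $\limsup|x_n-r|\ge|X_n|$, and one has $\limsup|\hat\delta-\delta|\ge|X_{n+1}|$. Substituting $\omega$ proves part 1.

**Step 2: peaking and noise gain.** Write the given run as $x=f+g$. Here $f$ is the free response, and $g$ is the response to the recorded input from the zero state. Put $f_0=0$ and $g_0=u$.

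The system matrix is tridiagonal. For small $T_0$ and $t\le T_0$, its exponential series gives $|f_i(t)|\le Ct^{n-i}b$ and $f_n(t)\ge3b/4$. Hence $|g_n(T_s)|\ge b/4$.

For $0\le i<n$, the variables $g_{i+1},\dots,g_n$ form a tridiagonal system with zero initial state and input $g_i$. Its impulse response to $g_n$ is bounded by $Ct^{n-i-1}$. Therefore

$$
b/4\le|g_n(T_s)|\le CT_s^{\,n-i}\sup_{[0,T_s]}|g_i|, \tag{C2}
$$

which also holds for $i=n$.

For $i<n$, the first assertion follows from (C2) and $|f_i|\le Cb$, after decreasing $T_0$. For $i=n$ it follows from $x_n(0)=b$.

Now start from zero with $\eta=f_1$ on $[0,T_s]$ and $\eta=0$ afterwards. The controller sees the same measurement on $[0,T_s]$, so the state there is $g$. Since $|f_1|\le CT_s^{\,n-1}b$, (C2) proves the second assertion.

**Step 3: time-invariant controllers.** Let $X,X'$ be the steady-state amplitudes of the two closed loops at $\omega=1$, normalized by $X_{n+1}=X'_{n+1}=1$.

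In the second solution, keep the controller amplitudes and $X'_0,\dots,X'_{n-1}$. Recompute the last two amplitudes from (C1) with the parameters of the first drive. The result is a harmonic solution of the first closed loop.

By internal stability, such a solution is determined by its load amplitude, so it is a multiple of the first solution. Consequently,

$$
X_{n-2}X'_{n-1}=X'_{n-2}X_{n-1}.
$$

Substitute $X_{n-2}=X_n+\jmath\theta_{n-1}X_{n-1}$ and $X_{n-1}=1+\jmath\theta_nX_n$, together with their primed versions. This gives

$$
X_n-X'_n=\jmath(\theta'_{n-1}-\theta_{n-1})(1+\jmath\theta_nX_n)(1+\jmath\theta_nX'_n).
$$

If both $|X_n|$ and $|X'_n|$ are at most $1/(2R)$, the right side has modulus at least $\Delta/4$. One of them is then at least $\Delta/8$. Scaling by $D$ proves part 3. ∎

## Appendix D. Proof of Theorem 3

**Step 1: attainable operations.** First let $D=\nu=0$. While the inputs are held,

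$$
\dot q_v=a_vp_v,\qquad \dot p_v=\sum_{l\sim v}a_{vl}(q_l-q_v), \tag{D1}
$$

where all coefficients lie in $[1/R,R]$. A routine can sample $q_v$ and add a stored number to $p_v$ for $v\in S$. For given parameter functions, it is a linear map from the state and its stored arguments to the new state and its outputs.

Call a bounded set of such linear maps *attainable* if, for every $\epsilon>0$, one routine lasts at most $\epsilon$ and has its map within $\epsilon$ of that set for all admissible parameter functions. Distances are taken in operator norm. Two rules follow from this definition.

- Finite compositions of attainable sets are attainable.
- A bounded set is attainable if it can be approached within any tolerance by finite compositions of attainable sets and holds of arbitrarily small total length.

In each use of the second rule below, the hold length $h$ and the number of repetitions are fixed first. The accuracy of the ingredients is chosen afterwards, so factors $1/h$ and $1/h^2$ cause no difficulty. Terms $O(h)$ are relative to the norm of the initial state and arguments.

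For $B\subset V$, let $\mathcal X_B(\rho)$ be the operation that outputs $q_B$, replaces $(q_B,p_B)$ by $(\rho,0)$, and leaves all other coordinates unchanged. The operation $\mathcal X_\varnothing$ is attainable.

**Step 2: adding a vertex.** Suppose $\mathcal X_B$ is attainable. Let $k\notin B$ either belong to $S$ or be the only neighbor outside $B$ of some $z\in B$. The claim is that $\mathcal X_{B\cup\{k\}}$ is attainable.

Five attainable operations are constructed. Each begins and ends with $\mathcal X_B(0)$ and preserves all coordinates outside $B\cup\{k\}$. The letter $g$ denotes an unknown number in a fixed compact subinterval of $(0,\infty)$. A fixed small $\mu>0$ puts $1-\mu g$ in $[0,\gamma]$ for some $\gamma<1$.

*(a) Output $q_k$, preserving $q_k,p_k$.* If $k\in S$, sample it. Otherwise take a stored number $\beta$, apply $\mathcal X_B(\beta\mathbf 1)$, hold for time $h$, and read $q_z$ by $\mathcal X_B(0)$.

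During the hold every coordinate changes by $O(h)$. Since $k$ is the only neighbor of $z$ outside $B$, (D1) gives $\dot p_z=a_{zk}(q_k-\beta)+O(h)$. Two integrations yield

$$
h^{-2}(q_z-\beta)=g\,(q_k-\beta)+O(h).
$$

Thus the output $g(q_k-\beta)$ is attainable. Adding $\mu$ times this output to $\beta$ multiplies $q_k-\beta$ by $1-\mu g$. Repetition from $\beta=0$ gives $q_k$ to any accuracy.

*(b) Add $g\rho$ to $p_k$, preserving $q_k$.* If $k\in S$, add $\rho$ to $u_k$. Otherwise use $\mathcal X_B$ to set $q_z=\rho/h$ and all other coordinates on $B$ to zero. Hold for time $h$, then apply $\mathcal X_B(0)$.

The transition matrix over the hold is $I+\int\mathcal A\,dt+O(h^2)$, where $\mathcal A$ is the matrix of (D1). The only coordinate outside $B$ that $q_z$ drives directly is $p_k$. It receives $\rho h^{-1}\int a_{zk}\,dt=g\rho$. All other changes outside $B$ are $O(h)$.

*(c) Set $p_k=0$, preserving $q_k$.* Apply (a), hold for time $h$, and apply (a) again. The difference of the two outputs, divided by $h$, is $gp_k+O(h)$. So the output $gp_k$ is attainable. Apply (b) with $-\mu$ times this output, and repeat.

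*(d) Add $g\rho$ to $q_k$ and set $p_k=0$.* Apply (b) with argument $\rho/h$, hold for time $h$, and apply (c). The variable $p_k$ directly drives only $q_k$, so the expansion used in (b) gives the assertion.

*(e) Set $(q_k,p_k)=(\rho_k,0)$.* Read $q_k$ by (a), apply (d) with argument $\mu(\rho_k-q_k)$, and repeat.

The composition of $\mathcal X_B(0)$, (a), (e) and $\mathcal X_B(\rho_B)$, retaining the outputs of the first two, is $\mathcal X_{B\cup\{k\}}(\rho)$. This proves the claim.

**Step 3: sufficiency.** Add the vertices of $S$ first, and then the other vertices in a forcing order. By Step 2, $\mathcal X_V(0)$ is attainable. Some routine of duration at most $(\log2)/\lambda$ therefore halves $|\zeta|$ for all admissible parameters. Its duration is positive, because $q$ cannot jump.

This routine has finitely many fixed operations, and the coefficients of (D1) are bounded. By superposition, noise and load changes contribute at most $K_1(D+\nu)$ during one run, uniformly in the parameters. The unforced response is also uniformly bounded during the run. Periodic repetition proves (15).

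**Step 4: necessity for trees.** Apply the coloring rule until it stops. Let $U_1,\dots,U_m$ be the connected components of the nonempty white set, and let $b$ be the number of black vertices adjacent to that set.

Each of these black vertices has at least two white neighbors. They lie in different components, since the graph is a tree. Contract every $U_i$ to a point. These points and the $b$ black vertices span a forest with at least $2b$ edges. Hence $2b\le m+b-1$, so $b<m$.

Give every shaft unit compliance, and let $L$ be the graph Laplacian. Its principal submatrix on $U_i$ is irreducibly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. Its inverse therefore has positive entries.

Let $\psi_i$ be this inverse applied to the vector of ones, extended by zero outside $U_i$. Set $\theta_v=1/\psi_i(v)$ on $U_i$, and $\theta_v=1$ on black vertices.

Every combination $\varphi=\sum_i\alpha_i\psi_i$ satisfies $(L\varphi)_v=\theta_v\varphi_v$, except possibly at the $b$ boundary vertices. Since $b<m$, a nonzero $\alpha$ satisfies those remaining equations too. The resulting $\varphi$ is nonzero and vanishes on $S$.

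Put $\chi=\sum_v\theta_v\varphi_vq_v$. Then $\dot\chi=\sum_v\varphi_vp_v$ contains no motor torque. For constant loads,

$$
\ddot\chi=-\varphi^{\mathrm T}Lq=-\sum_v\theta_v\varphi_vq_v=-\chi .
$$

This proves part 2. ∎
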